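# Pacing a Privacy Budget in Random Order: The Optimal Ratio for Batches of Marginals Tends to $e^2$

Claude

*Autonomous unpublished manuscript*

## Abstract

LAPRAS answers a randomly ordered stream of linear queries under differential privacy (DP) by splitting its budget between predicted and unpredicted queries and pacing the second part. We study how much splitting and pacing must cost.

Suppose that each of $S$ requests is a batch of marginal tables. We give an online mechanism, using no predictions, whose expected total squared error in random order is at most $c_S$ times that of the optimal offline Matrix Mechanism. The constant $c_S<e^2$ comes from a one-line recurrence and tends to $e^2$. For every $S$, no online $(\varepsilon,\delta)$-DP mechanism, Gaussian or otherwise, has a smaller ratio. This lower bound allows arbitrarily large domains and databases, and it needs a condition on the privacy parameters that holds whenever $\varepsilon\le4$ and $0<\delta\le0.08$. Under the same assumptions, the optimal ratio in worst-case order is $S$.

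For single queries of unit weight, we also compare Gaussian pacing policies with the best budget split in hindsight. The optimal random-order ratio is then $1+\widetilde\Theta(S^{-1/3})$.

## 1 Introduction

A private database has one privacy budget for all the questions it will be asked. If the workload is known, the Matrix Mechanism (Li et al., 2010) divides this budget among well-chosen measurements. An online system has to spend before it knows which measurements will matter, and spent budget cannot be recovered.

Mundra, Sealfon, Sun and Liu (2026) address this difficulty with predictions and a random arrival order. Their mechanism, **LAPRAS**, spends a preset part of the budget on a predicted query set. It paces the rest using an estimate of the number $B$ of unpredicted queries. Its stated squared error is an unspecified constant times the offline error, plus $O(B^3\ln(1/\delta)/\varepsilon^2)$. In their experiments, the best split depends on how accurate the prediction turns out to be.

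Standard Gaussian accounting suggests replacing $B^3$ by $B^2$. It does not say how much is lost by having to choose the split online. We answer that question, both for single queries and for jobs that submit several queries at once. Our contributions are:

- **Share Allocation.** For any fixed family of measurements, a deterministic rule has expected squared error at most $c_S<e^2$ times that of the best split in hindsight (Theorem 4.3). Requests arrive in random order, may differ arbitrarily in size, and may share measurements. For marginals, the best split equals the optimal offline Matrix Mechanism.

- **A matching lower bound for all mechanisms.** For batches of marginals, no online $(\varepsilon,\delta)$-DP mechanism beats $c_S$ (Theorem 5.2). This assumes regular privacy parameters (Section 3) and places no limit on the size of the domain, database or batches. In root mean squared error, the price of being online therefore tends to $e$. Even if all but $B$ requests are predicted correctly, a ratio of $c_B$ is unavoidable.

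- **The value of random order.** Under the same assumptions, the optimal ratio in worst-case order is exactly $S$ (Proposition 5.3).

- **The price of an unknown overlap.** In the LAPRAS setting with single queries of unit weight, one policy has ratio $1+O(S^{-1/3}\log^{2/3}S)$ against the best split for every $B$ at once (Theorem 4.4). Every Gaussian pacing policy has ratio $1+\Omega(S^{-1/3})$ (Theorem 5.4). Against this benchmark, the trade-off between consistency and robustness vanishes on long streams.

## 2 Related Works

Bun, Steinke and Ullman (2017) separated online from offline query release. Nikolov, Tang and Ullman (2026) match the offline factorization bound online up to polylogarithmic factors, including $\log^3N$ for a domain of size $N$. Nikolov and Tang (2026) handle adaptive queries and show that a factor $\Omega(\sqrt{\log N}/\log\log N)$ is necessary. These results concern maximum error for general queries in worst-case order. On $d$ binary attributes their overhead is polynomial in $d$. We treat total squared error for a narrower class of workloads in random order, and obtain the exact ratio with no dependence on the domain. Khoshmehr and Beltran (2026) also study weighted budget allocation for online query answering.

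Our offline benchmark is well understood. The Fourier approach to marginals is due to Barak et al. (2007). Exactly optimal factorizations were found by Xiao et al. (2023) and by Lebeda, Nikolov and Tang (2025), and Lemma 3.6 restates their result. Refining an earlier noisy answer is also a known technique (Koufogiannis et al., 2016; Mazmudar et al., 2022). Our contribution is the rule for how much to refine, and the proof that it is optimal.

Several tools are borrowed. We expose the random order backwards, as Kesselheim et al. (2013) do. The reduction to data-independent noise follows Bhaskara et al. (2012) and was used online by Nikolov and Tang (2026). The Ramsey argument follows Moran, Snir and Manber (1985). Dong, Su and Zhang (2021) and Wei, Bienstock and Polychroniadou (2026) prove sharp optimality results for Gaussian noise in high dimension. Lemma 5.1 is a version of that phenomenon for sign-vector shifts with unequal coordinate weights.

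## 3 Privacy Tools

A database is a histogram $x\in\mathbb Z_{\ge0}^N$. Two databases are adjacent if one is obtained from the other by adding a record. Throughout, $\varepsilon>0$ and $0<\delta<1$.

**Definition 3.1 (Differential privacy).** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(x)\in E]\le e^\varepsilon\Pr[\mathcal M(x')\in E]+\delta$ for all adjacent $x,x'$ and all events $E$.

**Theorem 3.2 (Analytic Gaussian Mechanism; Balle and Wang, 2018).** Let $\Phi$ be the standard normal distribution function, and put
$$f(V)=\Phi\Big(\frac1{2\sqrt V}-\varepsilon\sqrt V\Big)-e^\varepsilon\,\Phi\Big(-\frac1{2\sqrt V}-\varepsilon\sqrt V\Big).$$
Adding $\mathcal N(0,VI)$ to a function of $\ell_2$ sensitivity at most 1 is $(\varepsilon,f(V))$-DP.

The function $f$ decreases from $f(0):=1$ to $0$. Define $\sigma$ by $f(\sigma^2)=\delta$. We call $(\varepsilon,\delta)$ **regular** if $\delta\le1/2$ and $\sigma\ge1/2$. Since $f$ decreases in $\varepsilon$, and $f(1/4)>0.08$ at $\varepsilon=4$, every pair with $\varepsilon\le4$ and $\delta\le0.08$ is regular.

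For a query matrix $Q$, the squared error of the optimal Matrix Mechanism is
$$\mathrm{MM}(Q)=\sigma^2\min\{\|L\|_F^2:\ Q=LM,\text{ every column of }M\text{ has norm at most }1\}.$$

**Definition 3.3 (Private online query answering).** A *request* is a nonzero matrix $Q_i$ of one or more linear queries. A database and $S$ requests are fixed in advance, and $S$ is public. The requests arrive in uniformly random order, and each must be answered before the next arrives. The transcript must be $(\varepsilon,\delta)$-DP for every fixed sequence of requests. The *error* is the expected sum of squared errors over all queries. We write $Q$ for the stack of all requests.

**Definition 3.4 (Pacing).** Fix *measurements* $M_\chi$, which are matrices whose columns have norm at most 1. Each request comes with a representation $Q_i=\sum_\chi L_{i\chi}M_\chi$ and *weights* $w_{i\chi}=\|L_{i\chi}\|_F^2$.

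After seeing the $k$-th request $j_k$, a *pacing policy* chooses increments $\Delta_{k\chi}\ge0$ without looking at the data, subject to $\sum_{k,\chi}\Delta_{k\chi}\le1$. With $y_{k\chi}=\sum_{l\le k}\Delta_{l\chi}$ and $0/0=0$, its *cost* is
$$\sum_k\sum_\chi w_{j_k\chi}/y_{k\chi}.$$

For a set $T$ of requests, write
$$W_\chi(T)=\sum_{i\in T}w_{i\chi},\qquad F(T)=\sum_\chi\sqrt{W_\chi(T)},\qquad F=F([S]).$$

**Lemma 3.5 (Privacy guarantee).** A pacing policy yields an $(\varepsilon,\delta)$-DP online mechanism with error $\sigma^2\,\mathbb E[\mathrm{cost}]$. The best split in hindsight has cost $F^2$.

*Proof.* For each increment, release $\sqrt{\Delta_{k\chi}}M_\chi x+\mathcal N(0,\sigma^2I)$. Fix the request sequence and the policy's coins. The stacked matrix has squared column norms at most $\sum\Delta_{k\chi}\le1$, so Theorem 3.2 applies. Inverse-variance averaging estimates $M_\chi x$ with covariance $(\sigma^2/y_{k\chi})I$, independently across $\chi$. Applying the matrices $L_{j_k\chi}$ gives the stated error.

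By Cauchy–Schwarz, $\sum_\chi W_\chi/y_\chi\ge F^2$ whenever $\sum_\chi y_\chi\le1$. Equality holds at $y_\chi=\sqrt{W_\chi}/F$. ∎

The architecture of LAPRAS is a special case. One measurement is the strategy optimized for the predicted set. Each unpredicted counting query is its own measurement, with weight 1. If the predicted arrivals have total weight $W$, then $F=\sqrt W+B$.

Marginals are a second special case. On a product domain, a *marginal table* lists the counts of all value combinations of a set of attributes. A *marginal request* is a finite batch of such tables.

**Lemma 3.6 (Xiao et al., 2023; Lebeda et al., 2025).** Every product domain has a family of measurements, and a representation of each marginal request, such that $\mathrm{MM}(Q)=\sigma^2F^2$ for all workloads of marginal requests. These measurements are indexed by sets of attributes. The total count has weight 1 on $\emptyset$. The table of one binary attribute $a$ has weight $1/2$ on each of $\emptyset$ and $\{a\}$.

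## 4 Optimal Pacing

Define $u_S=0$ and, for $k=S,\dots,1$,
$$r_k=\sqrt{u_k/k},\qquad u_{k-1}=u_k+1+2r_k.$$
Put $c_S=u_0/S$. Thus $c_1=1$, $c_2=2$ and $c_3\approx2.70$.

### 4.1 Privacy Budget Allocation

#### 4.1.1 Share Allocation

The *share* of request $i$ in a set $T$ is
$$s_i(T)=\frac1{F(T)}\sum_\chi\frac{w_{i\chi}}{\sqrt{W_\chi(T)}}.$$
Shares sum to 1 over $T$. They arise by taking the optimal split for $T$ and charging each measurement's budget to its users in proportion to their weights. Let $T_k$ be the set of the first $k$ requests.

> **Algorithm 1: Share Allocation**
>
> Set $R_0=1$. When request $i$ arrives at position $k$:
>
> 1. Set $\varphi_k=1/(1+r_k)$.
> 2. For each $\chi$ with $w_{i\chi}>0$, spend $\displaystyle\Delta_{k\chi}=\varphi_kR_{k-1}\frac{w_{i\chi}}{\sqrt{W_\chi(T_k)}\,F(T_k)}$.
> 3. Answer the request as in Lemma 3.5.
> 4. Set $R_k=R_{k-1}\big(1-\varphi_ks_i(T_k)\big)$.

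Here $R_k$ is the unspent budget. It is positive for $k<S$ and nonnegative for $k=S$.

#### 4.1.2 Confidence Allocation

Our second policy is for the LAPRAS architecture with single queries. It is given a number $A\ge\sqrt S$ such that the predicted arrivals have total weight at most $A^2$. It is not given $B$.

It uses the following **count rule** on a stream of length $n$. If the $b$-th unpredicted query arrives at position $k$, it receives the fraction $1/(1+(n-k)b/k)$ of the unspent budget. This resembles the Smooth Allocation of Mundra et al., but the estimate is never frozen.

Let $\Lambda=7\ln A$ and $K=\lceil S(\Lambda/A)^{1/3}\rceil$. Let $N_k$ count the unpredicted queries among the first $k$, and put
$$U_k=\frac Sk\big(\sqrt{N_k}+\sqrt\Lambda\big)^2.$$

1. At each position $k\le K$, raise the budget of the predicted measurement to $A/(A+U_k)$ if it is lower. If the query is unpredicted, give it $1/(A+U_k)$. Truncate any payment that exceeds the unspent budget.
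2. On the last $S-K$ positions, start the count rule afresh with whatever budget remains.

As a safeguard, multiply all these payments by $1-1/A$, and give each arriving query's measurement an extra $1/(AS)$.

### 4.2 Theoretical Analysis

Lemmas 3.6 and 4.1 and Theorem 4.4 are proved in Appendix A. Define
$$m_0=1,\qquad m_k=m_{k-1}\Big(1+\frac1{kr_k}\Big)\quad(1\le k<S),\qquad h_k=\frac{m_{k-1}}{\varphi_k}\quad(1\le k\le S).$$

**Lemma 4.1.** (i) $\sum_kh_k=Sc_S$. (ii) The sequence $h_k\sqrt k$ is nondecreasing. (iii) $c_S<e^2$, and $c_S\to e^2$.

**Lemma 4.2.** Algorithm 1 satisfies $\mathbb E[1/R_k\mid T_k]\le m_k$ for $0\le k<S$.

*Proof.* We use induction on $k$; the case $k=0$ is immediate. For $s\in[0,1]$, convexity gives
$$\frac1{1-\varphi_ks}\le1+\frac{s\varphi_k}{1-\varphi_k}=1+\frac s{r_k}.$$
Given $T_k=T$, the last request is uniform in $T$. Given that request as well, the earlier ones are in uniform order. Hence
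$$\mathbb E[1/R_k\mid T_k=T]\le\frac{m_{k-1}}k\sum_{i\in T}\Big(1+\frac{s_i(T)}{r_k}\Big)=m_k.\qquad∎$$

**Theorem 4.3 (Utility guarantee).** For arbitrary weights, Share Allocation has expected cost at most $c_SF^2$ in random order. In particular, its error on marginal requests is at most $c_S\,\mathrm{MM}(Q)$. In the LAPRAS architecture, its error is at most $c_S\sigma^2(\sqrt W+B)^2$.

*Proof.* Fix $k$ and condition on $T_k=T$. Discard measurements with $W_\chi(T)=0$, and put
$$\pi_\chi=\frac{\sqrt{W_\chi(T)}}{F(T)},\qquad p_\chi(i)=\frac{w_{i\chi}}{W_\chi(T)},\qquad s(i)=s_i(T)=\sum_\chi\pi_\chi p_\chi(i).$$
Then $\pi$ is a probability distribution on measurements. Each of $p_\chi$, $s$ and $\nu_\chi:=(p_\chi+s)/2$ is a probability distribution on $T$. For $V\subseteq T$, Jensen's inequality gives
$$F(V)=F(T)\sum_\chi\pi_\chi\sqrt{p_\chi(V)}\le F(T)\sqrt{s(V)}.\tag{1}$$

**Accumulated budget.** Let $l\le k$ and $p_\chi(j_l)>0$. By (1) and the AM–GM inequality,
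$$\Delta_{l\chi}\ge\frac{\varphi_lR_{l-1}\pi_\chi\,p_\chi(j_l)}{\sqrt{p_\chi(T_l)\,s(T_l)}}\ge\frac{\varphi_lR_{l-1}\pi_\chi\,p_\chi(j_l)}{\nu_\chi(T_l)}.$$
The numbers $p_\chi(j_l)$ sum to 1 over $l\le k$. Convexity of $1/y$ therefore gives
$$\frac1{y_{k\chi}}\le\frac1{\pi_\chi}\sum_{l\le k}\frac{p_\chi(j_l)\,\nu_\chi(T_l)}{\varphi_lR_{l-1}}.$$

Given $T_{l-1}$ and $j_l,\dots,j_k$, the order of $T_{l-1}$ is uniform, so Lemma 4.2 applies to $1/R_{l-1}$. Also $w_{i\chi}=F(T)^2\pi_\chi^2p_\chi(i)$. The cost $C_k$ of the $k$-th request thus satisfies
$$\mathbb E[C_k\mid T]\le F(T)^2\sum_\chi\pi_\chi\sum_{l\le k}h_l\,\mathbb E\big[p_\chi(j_k)\,p_\chi(j_l)\,\nu_\chi(T_l)\mid T\big].\tag{2}$$

**Averaging over pairs.** We show that the inner sum in (2) is at most $h_k/k$. Fix $\chi$ and drop it from the notation. The term $l=k$ equals $(h_k/k)\sum_ip(i)^2$, which settles the case $k=1$.

Now let $l<k$. Given $j_k=i$ and $j_l=j$, each other request lies in $T_l$ with probability $\theta_l=(l-1)/(k-2)$. For $k=2$ there are no other requests, and we set $\theta_1=1/2$. The conditional mean of $\nu(T_l)$ is $\nu(j)+\theta_l(1-z_{ij})$, where $z_{ij}=\nu(i)+\nu(j)\le1$. After symmetrizing in $i$ and $j$, the terms with $l<k$ sum to
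$$\frac1k\sum_{i\ne j}p(i)p(j)\cdot\frac1{k-1}\sum_{l<k}h_l\Big[\frac{z_{ij}}2+\theta_l(1-z_{ij})\Big].\tag{3}$$

The bracket is nonnegative and nondecreasing in $l$. Its average over $l<k$ is $1/2$, whatever the value of $z_{ij}$. By Lemma 4.1(ii), $h_l\le h_k\sqrt{k/l}$. The sequence $\sqrt{k/l}$ is decreasing, and its average is at most 2 because
$$\sum_{l<k}\sqrt{k/l}\le\sqrt k\,\big(2\sqrt{k-1}-1\big)\le2(k-1).$$
For oppositely ordered sequences, the average of the products is at most the product of the averages (Chebyshev's sum inequality). So (3) is at most $(h_k/k)\sum_{i\ne j}p(i)p(j)$. Adding the term $l=k$ gives $h_k/k$.

**Summing over positions.** We have shown that $\mathbb E[C_k\mid T_k]\le h_kF(T_k)^2/k$. Inequality (1), with $T=[S]$ and $V=T_k$, gives $\mathbb E[F(T_k)^2]\le(k/S)F^2$. By Lemma 4.1(i),
$$\sum_k\mathbb E[C_k]\le\frac{F^2}S\sum_kh_k=c_SF^2.$$
Lemmas 3.5 and 3.6 give the remaining claims. ∎

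**Theorem 4.4.** In the setting of Section 4.1.2, for $S$ larger than an absolute constant and for every $B$, Confidence Allocation has expected cost at most
$$(A+B)^2\Big(1+O\big((\ln A/A)^{2/3}\big)\Big).$$
If every query has weight 1, taking $A=\sqrt S$ gives expected cost at most $\big(1+O(S^{-1/3}\log^{2/3}S)\big)F^2$.

## 5 Lower Bounds

A general mechanism need not have a budget that it spends. The next lemma, proved in Appendix A.4, lets us recover one from its errors without losing a constant factor.

**Lemma 5.1.** Let $(\varepsilon,\delta)$ be regular and let $\eta>0$. There is $\tau>0$ such that the following holds in every dimension $D$. Suppose that a random vector $Z\in\mathbb R^D$ satisfies
$$\Pr[Z+v\in E]\le e^\varepsilon\Pr[Z\in E]+\delta+\tau\tag{4}$$
for all $v\in\{\pm1\}^D$ and all Borel sets $E$. Then every probability vector $\lambda$ with entries at most $\tau$ satisfies
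$$\sum_j\lambda_j^2\,\mathbb E[Z_j^2]\ge\frac{\sigma^2}{1+\eta}.$$

**Theorem 5.2.** Let $(\varepsilon,\delta)$ be regular, let $1\le B\le S$, and let $c<c_B$. There is a domain $\{\pm1\}^d$ on which every online $(\varepsilon,\delta)$-DP mechanism has random-order error at least $c\cdot\mathrm{MM}(Q)$, for some database and some workload of $S$ marginal requests. Of these requests, $S-B$ ask for the total count and are known in advance. The other $B$ are batches of one-attribute tables.

Taking $B=S$ shows that the ratio in Theorem 4.3 is optimal for every $S$.

*Proof.* Fix a small $\eta>0$. We will choose $J\ge B$ depending only on $B$ and $\eta$, and then a large integer $n\ge1/\tau$. Take $J$ disjoint groups of binary attributes, where group $a$ has $n^a$ attributes. Request $a$ asks for the table of each attribute in group $a$.

Insert the $S-B$ known requests at uniformly random positions, and discard their answers. This turns the given mechanism into an online $(\varepsilon,\delta)$-DP mechanism for streams of length $B$. Draw the entries of the histogram $x$ independently and uniformly from $\{1,\dots,n\}$.

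For distinct $a_1,\dots,a_k$, let $\mathrm{err}(a_1,\dots,a_k)$ be the expected squared error on the last request of this prefix. The expectation is over $x$ and the mechanism's coins. It does not depend on later requests. We may assume that it is always finite, since otherwise the theorem is immediate. Define the *implied spending*
$$\xi(a_1,\dots,a_k)=\frac{\sigma^2n^{2a_k}}{2\,\mathrm{err}(a_1,\dots,a_k)}.$$

**Implied spending obeys a budget.** Fix a full sequence $a_1,\dots,a_B$, and write $\mathrm{err}_k$ and $\xi_k$ for the values at its prefixes. For each attribute $j$ involved, let $Z_j$ be the error in its $+1$ cell minus the error in its $-1$ cell. The sum of $\mathbb E[Z_j^2]$ over group $a_k$ is at most $2\,\mathrm{err}_k$.

Adding a record with attribute values $v$ shifts the true cell differences by $v$. It changes the law of $x$ by $1/n$ in total variation. Apply the privacy inequality to the event that the reported differences, minus the true differences of $x$, lie in $E$. Averaging over $x$ gives (4).

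For a probability vector $(p_k)$, apply Lemma 5.1 with $\lambda_j=p_k/n^{a_k}$ on group $a_k$. This gives
$$\sum_kp_k^2\,\frac{2\,\mathrm{err}_k}{\sigma^2n^{2a_k}}\ge\frac1{1+\eta}.$$
Point masses show that each $\mathrm{err}_k$ is positive. Taking $p_k$ proportional to $\xi_k$ then gives
$$\sum_{k\le B}\xi_k\le1+\eta.\tag{5}$$

**Reduction to relative ranks.** Round each $\xi$ up to a multiple $\bar\xi$ of $\eta/B$. Along any sequence the rounded values sum to at most $1+2\eta$. They therefore lie in a finite set that depends only on $B$ and $\eta$.

Colour each $k$-subset of $[J]$ by the list of values of $\bar\xi$ on its $k!$ orderings. Apply the finite Ramsey theorem for $k=1,\dots,B$ in turn. If $J$ is large enough, there is a set $H$ of $B$ requests on which $\bar\xi(a_1,\dots,a_k)$ depends only on the relative order of $a_1,\dots,a_k$. We use the requests in $H$ as the unpredicted part of the workload.

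**A secretary problem.** Present $H$ in random order. Call position $k$ a *leader* if its request is the largest so far. This has probability $1/k$, independently of the earlier relative ranks. Given the relative ranks up to $k$, a leader is the largest overall with probability $k/B$. The rounded spending $\bar\xi_*$ on the largest request therefore satisfies
$$\mathbb E\Big[\frac1{\bar\xi_*}\Big]=\frac1B\,\mathbb E\sum_k\frac{k\,\mathbf 1[k\text{ is a leader}]}{\bar\xi_k}.$$

Compute $u_k$ and $r_k$ for length $B$. Suppose that $\rho$ of the budget $1+2\eta$ remains after position $k$. We claim that, given the relative ranks so far, the later terms of the sum have expectation at least $u_k/\rho$.

The claim is trivial for $k=B$. Suppose it holds for $k$, and let $\rho$ remain after position $k-1$. If $k$ is a leader, Cauchy–Schwarz gives
$$\frac k{\bar\xi_k}+\frac{u_k}{\rho-\bar\xi_k}\ge\frac{(\sqrt k+\sqrt{u_k})^2}\rho.$$
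Otherwise at most $\rho$ remains after position $k$. The expectation is therefore at least
$$\Big(1-\frac1k\Big)\frac{u_k}\rho+\frac{(\sqrt k+\sqrt{u_k})^2}{k\rho}=\frac{u_k+1+2r_k}\rho=\frac{u_{k-1}}\rho.$$
This proves the claim, and so $\mathbb E[1/\bar\xi_*]\ge c_B/(1+2\eta)$.

**Comparison with the offline error.** Let $n_*$ be the largest group size in $H$. The error on that request alone, averaged over $x$, is at least
$$\frac{\sigma^2n_*^2}2\cdot\frac{c_B}{1+2\eta}.$$
Some database attains at least this average. The workload involves $D\le n_*n/(n-1)$ attributes. By Lemma 3.6,
$$\mathrm{MM}(Q)=\sigma^2\Big(\frac D{\sqrt2}+\sqrt{\frac D2+S-B}\Big)^2=(1+o(1))\frac{\sigma^2n_*^2}2$$
as $n\to\infty$, uniformly in $H$. Choosing $\eta$ small and then $n$ large completes the proof. ∎

**Proposition 5.3.** For regular $(\varepsilon,\delta)$ and $S$ marginal requests in worst-case order, the optimal ratio to $\mathrm{MM}(Q)$, over all product domains and databases, is exactly $S$.

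*Proof.* Give each request a budget of $1/S$, divided in proportion to $\sqrt{w_{i\chi}}$. The cost is at most $S\sum_iF(\{i\})^2$, which is at most $SF^2$ by (1).

For the lower bound, use the preceding construction with $B=S$ and $J=2S$. By (5), some position $k$ of the sequence $S+1,\dots,2S$ has $\xi_k\le(1+\eta)/S$. Follow that prefix by requests $1,\dots,S-k$. The $k$-th request is now the largest, and its error is at least $S\sigma^2n_*^2/(2+2\eta)$. The offline error is $(1+o(1))\sigma^2n_*^2/2$, as before. ∎

We finally show that the exponent in Theorem 4.4 is optimal. A policy that spends early on the predicted measurement risks the wrong split. A policy that waits gives poor answers to the early predicted queries.

**Theorem 5.4.** Consider the LAPRAS architecture with all weights equal to 1 and at least $S$ possible unpredicted queries. For large $S$, every randomized pacing policy that is not given $B$ has expected cost at least $(1+\Omega(S^{-1/3}))F^2$ on some workload.

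*Proof.* Put $B_1=\lfloor S^{1/2}\rfloor$, $B_2=B_1+\lfloor S^{1/3}\rfloor$, $K=\lfloor S^{5/6}\rfloor$ and $t=K/S$. For $B\in\{B_1,B_2\}$, choose the unpredicted queries as a uniform $B$-subset of $S$ candidates. Given $N_K$, the law of the first $K$ arrivals does not depend on $B$.

The law of $N_K$ is within $O(B/S)$ of $\mathrm{Bin}(B,t)$ in total variation (Diaconis and Freedman, 1980). That law is within $t$ of $\mathrm{Poi}(Bt)$ (Barbour and Hall, 1984). Poisson laws with means $\mu,\mu'$ have Hellinger affinity $\exp(-(\sqrt\mu-\sqrt{\mu'})^2/2)$, so their distance is at most $|\sqrt\mu-\sqrt{\mu'}|$. The two laws of the prefix are therefore at distance at most
$$\sqrt t\,\big(\sqrt{B_2}-\sqrt{B_1}\big)+o(1)=\tfrac12+o(1).$$

In both cases $F^2=(4+o(1))S$. The optimal budget for the predicted measurement is $\alpha=\sqrt{S-B}/F$. Its two values differ by $\Delta=(\frac14+o(1))S^{-1/6}$. Let $y_k$ be the policy's budget on this measurement after position $k$. For one of the two values of $B$, we have $|y_K-\alpha|\ge\Delta/2$ with probability at least $1/4-o(1)$.

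At least $K/2$ predicted queries arrive by position $K$. The unpredicted queries cost at least $B^2/(1-y_S)$ by Cauchy–Schwarz. Hence, whenever the cost is finite,
$$\begin{aligned}\mathrm{cost}&\ge\frac K2\Big(\frac1{y_K}-\frac1{y_S}\Big)+\frac{S-B}{y_S}+\frac{B^2}{1-y_S}\\&\ge\frac K2(y_S-y_K)+F^2+\frac{F^2(y_S-\alpha)^2}{y_S(1-y_S)}.\end{aligned}$$
If $|y_K-\alpha|\ge\Delta/2$, then $y_S-y_K\ge\Delta/4$ or $|y_S-\alpha|\ge\Delta/4$. The cost then exceeds $F^2$ by at least $\min(K\Delta/8,\,F^2\Delta^2/4)=\Omega(S^{2/3})$. It is never below $F^2$. Averaging over the choice of unpredicted queries gives a fixed workload with the claimed cost. ∎

## 6 Conclusion

For batches of marginals and regular privacy parameters, random order reduces the optimal competitive ratio from $S$ to exactly $c_S$, which tends to $e^2$. For unit-weight queries in the LAPRAS architecture, not knowing the overlap costs a pacing policy a factor $1+\widetilde\Theta(S^{-1/3})$.

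Three questions remain open. The proof of Theorem 5.2 uses very large batches of widely different sizes, so it does not determine the ratio for bounded batches or small databases. Theorems 4.4 and 5.4 differ by a factor $\log^{2/3}S$ in the excess cost. Finally, for general queries Theorem 4.3 competes with the best split over the given measurements, which can be worse than the unrestricted Matrix Mechanism.

## Appendix A: Theoretical Analysis

### A.1 Proof of Lemma 3.6

We may assume that every attribute has at least two values. Let $P_a$ be the orthogonal projection onto constant vectors for attribute $a$. For a set $\chi$ of attributes, put
$$\Pi_\chi=\bigotimes_{a\in\chi}(I-P_a)\otimes\bigotimes_{a\notin\chi}P_a.$$
These projections are mutually orthogonal and sum to $I$. Each has a constant diagonal $\beta_\chi>0$.

The Gram matrix of a table with $m$ cells on an attribute set $X$ is $(N/m)\sum_{\chi\subseteq X}\Pi_\chi$. So each request satisfies $Q_i^\top Q_i=\sum_\chi\lambda_{i\chi}\Pi_\chi$ for some $\lambda_{i\chi}\ge0$. Take $M_\chi=\Pi_\chi/\sqrt{\beta_\chi}$, which has unit columns, and $L_{i\chi}=\sqrt{\beta_\chi}\,Q_i\Pi_\chi$. Then $w_{i\chi}=N\beta_\chi^2\lambda_{i\chi}$, which gives the stated weights.

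Since $\Pi_\chi$ has rank $N\beta_\chi$, we get $F=\|Q\|_*/\sqrt N$, where $\|\cdot\|_*$ is the nuclear norm. Every admissible factorization $Q=LM$ satisfies $\|Q\|_*\le\|L\|_F\|M\|_F\le\sqrt N\|L\|_F$. Thus $\mathrm{MM}(Q)\ge\sigma^2F^2$. The best split is itself a factorization and attains this value. ∎

### A.2 Proof of Lemma 4.1

**(i)** For $k<S$, we have $u_k/(kr_k)=r_k$. The recurrence then gives $m_{k-1}u_{k-1}=h_k+m_ku_k$. Also $m_{S-1}u_{S-1}=h_S$. Summing gives $u_0=\sum_kh_k$.

**(ii)** For $k<S$, put $a=r_k$, $b=r_{k+1}$ and $\gamma=\sqrt{1+1/k}$. The recurrence reads $ka^2=(k+1)b^2+1+2b$. Hence $a\ge\gamma b$ and $k(a^2-b^2)=(1+b)^2$. It follows that
$$\frac{1+a}{1+b}=1+\frac{1+b}{k(a+b)}\le1+\frac1{ka}+\frac1{k(1+\gamma)}=\gamma+\frac1{ka}\le\gamma\Big(1+\frac1{ka}\Big).$$
Therefore $h_{k+1}/h_k=(1+\frac1{ka})\frac{1+b}{1+a}\ge1/\gamma$.

**(iii)** Put
$$\Psi(t,g)=\ln(\sqrt g+\sqrt t)+\frac{\sqrt t}{\sqrt g+\sqrt t}.$$
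Along a differentiable curve $g(t)>0$ with $t>0$,
$$\frac{d}{dt}\Psi(t,g(t))=\frac{g'+1+2\sqrt{g/t}}{2(\sqrt g+\sqrt t)^2}.\tag{6}$$
Let $g_S$ be the piecewise linear function with $g_S(k/S)=u_k/S$. On the interval $((k-1)/S,\,k/S)$ its slope is $-1-2r_k$, and $\sqrt{g_S(t)/t}>r_k$. So $\Psi$ strictly increases along $g_S$, and
$$\tfrac12\ln c_S=\Psi(0,c_S)<\Psi(1,0)=1.$$

It follows that $0\le g_S\le e^2$ and $|g_S'(t)|\le1+2e/\sqrt t$. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence that converges uniformly. By dominated convergence, its limit satisfies
$$g(t)=\int_t^1\Big(1+2\sqrt{g(s)/s}\Big)\,ds.$$
Thus $g>0$ on $[0,1)$, and (6) vanishes on $(0,1)$. Hence $\Psi(0,g(0))=\Psi(1,0)$, that is, $g(0)=e^2$. ∎

### A.3 Proof of Theorem 4.4

Let $H_n$ denote the $n$-th harmonic number.

**Lemma A.1.** With unit budget and $B$ unpredicted queries at uniformly random positions among $n$, the count rule has expected cost at most $B^2+2BH_n$ on those queries.

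*Proof.* Let $R_k$ be the unspent budget. We first show by induction that $\mathbb E[1/R_k\mid N_k]\le n/(n-k)$ for $k<n$. This is clear if $N_k=0$. Given $N_k=b\ge1$, position $k$ is unpredicted with probability $b/k$. In that case $1/R$ is multiplied by $1+k/((n-k)b)$. The mean multiplier is therefore $(n-k+1)/(n-k)$. The earlier positions are conditionally uniform in either case, so the induction goes through.

Put $\hat p=N_k/k$ and $p=B/n$. Given $N_k$, the expected cost at position $k$ is at most
$$\hat p\,\big(1+(n-k)\hat p\big)\frac n{n-k+1}.$$
Since $\mathbb E[\hat p]=p$ and $\mathbb E[\hat p^2]\le p^2+p/k$, its expectation is at most $B/(n-k+1)+np^2+B/k$. Sum over $k$. ∎

We now prove the theorem. Put $G=A+B$ and $t=K/S$. For large $S$, we have $t\le1/2$.

**A good event.** Let $\mathcal E$ be the event that $|\sqrt{N_k}-\sqrt{Bk/S}|\le\sqrt\Lambda$ for all $k\le K$. Chernoff bounds hold for sampling without replacement (Hoeffding, 1963). At threshold $b$ and mean $\mu$, their exponent $b\ln(b/\mu)-b+\mu$ is at least $(\sqrt b-\sqrt\mu)^2$. Hence $\Pr[\mathcal E^c]\le2Se^{-\Lambda}\le2A^{-5}$.

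The safeguard bounds the cost by $AS(A^2+S)\le2A^5$, so $\mathcal E^c$ contributes at most 4. On $\mathcal E$, the safeguard increases the cost by a factor of at most $1/(1-1/A)$. We ignore it from now on.

**The first stage.** On $\mathcal E$ we have $B\le U_k\le B+d_k$, where
$$d_k=\big(\sqrt B+2\sqrt{\Lambda S/k}\big)^2-B=4\sqrt{B\Lambda S/k}+4\Lambda S/k.$$
The predicted measurement receives at most $A/G$, and each unpredicted query receives at most $1/G$. So no payment is truncated.

Let $\ell_k=w/A$ if position $k$ holds a predicted query of weight $w$, and let $\ell_k=1$ otherwise. Then $\sum_k\ell_k\le G$ and $\mathbb E[\ell_k]\le G/S$. The cost at a position $k\le K$ is at most $\ell_k(G+d_k)$.

**The second stage.** Condition on a prefix of length $K$ that satisfies $\mathcal E$. Write $d=d_K$ and $B'=B-N_K$. The predicted measurement has budget $(A-z)/G$ for some $0\le z\le Ad/(G+d)\le d$. At least $(B'+z)/G$ remains unspent.

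Let $W'\le A^2$ be the remaining predicted weight. By Lemma A.1, the expected remaining cost, divided by $G$, is at most
$$\begin{aligned}\frac{W'}{A-z}+\frac{B'^2}{B'+z}+2H_S&\le\Big(\frac{W'}A+z+\frac{z^2}{A-z}\Big)+\Big(B'-z+\frac{z^2}{B'+z}\Big)+2H_S\\&=\sum_{k>K}\ell_k+\frac{z^2}{A-z}+\frac{z^2}{B'+z}+2H_S.\end{aligned}$$

Both fractions in the last line increase with $z$. The first is at most $Ad^2/(G(G+d))\le d^2/(B+d)$. Since $N_K\le tU_K\le(B+d)/2$, the second is at most $d^2/(B'+d)\le2d^2/(B+d)$. Finally,
$$d=2\sqrt{\Lambda/t}\,\big(\sqrt{B+d}+\sqrt B\big)$$
gives $d^2/(B+d)\le16\Lambda/t$.

**Total.** Adding the two stages and taking expectations bounds the contribution of $\mathcal E$ by
$$G^2+G\Big(\frac1S\sum_{k\le K}d_k+\frac{48\Lambda}t+2H_S\Big)\le G^2+G\Big(8\sqrt{B\Lambda t}+\frac{48\Lambda}t+(4\Lambda+2)H_S\Big).$$
Put $t_0=(\Lambda/A)^{1/3}$. Then $t\ge t_0$ and $Bt\le Bt_0+1$. Also $G\ge\max(A,\sqrt{AB})$ and $H_S=O(\Lambda)$. The last bracket is therefore $O(G(\Lambda/A)^{2/3})$, which proves the first claim.

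With unit weights, $F=\sqrt{S-B}+B$. For $A=\sqrt S$ we have $G-F\le B/\sqrt S\le F/\sqrt S$, which gives the second claim. ∎

### A.4 Proof of Lemma 5.1

Suppose that the lemma fails. Take a sequence of counterexamples with $\tau\to0$. Put $\kappa=\tau^{1/4}$, and let $\psi$ clip a real number to $[-\kappa,\kappa]$. Let $v$ be a uniform sign vector independent of $Z$, and define
$$X(z)=\sum_jv_j\psi(\lambda_jz_j),\qquad Y(z)=\sum_j\psi(\lambda_jz_j)^2.$$

**The unshifted limit.** We have $\mathbb E[Y(Z)]\le\sigma^2/(1+\eta)$. Along a subsequence, $Y(Z)$ therefore converges in law to a variable $V\ge0$ with $\mathbb E[V]\le\sigma^2/(1+\eta)$.

Given $Z$, the characteristic function of $X(Z)$ at $\theta$ is $\prod_j\cos(\theta\psi(\lambda_jZ_j))$. Since $|\cos a-e^{-a^2/2}|\le a^4$, this differs from $e^{-\theta^2Y(Z)/2}$ by at most $\theta^4\kappa^2Y(Z)$. Hence
$$(X(Z),Y(Z))\Rightarrow(\sqrt V\zeta,\,V),$$
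where $\zeta$ is standard normal and independent of $V$.

**The shifted limit.** Clipping is 1-Lipschitz, so
$$\big|\sqrt{Y(Z+v)}-\sqrt{Y(Z)}\big|\le\|\lambda\|_2\le\sqrt\tau.$$
The $j$-th term of $X(Z+v)-X(Z)$ lies in $[0,\lambda_j]$. It equals $\lambda_j$ if $|\lambda_jZ_j|\le\kappa-\tau$. By Markov's inequality,
$$\mathbb E\,|X(Z+v)-X(Z)-1|\le\frac{\tau\sigma^2}{(\kappa-\tau)^2}\to0.$$
Thus $(X(Z+v),Y(Z+v))\Rightarrow(1+\sqrt V\zeta,\,V)$.

**Privacy in the limit.** Let $g:\mathbb R^2\to[0,1]$ be continuous. For each $v$, apply (4) to the level sets of $g(X(\cdot),Y(\cdot))$. Integrate over the levels, average over $v$, and pass to the limit. This gives
$$\mathbb E\,g(1+\sqrt V\zeta,V)\le e^\varepsilon\,\mathbb E\,g(\sqrt V\zeta,V)+\delta.$$
Such functions approximate any Borel indicator in $L^1$ of the sum of the two laws, so the inequality extends to indicators. The set $\{(a,V):a>\frac12+\varepsilon V\}$ gives $\mathbb E[f(V)]\le\delta$.

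**A supporting line.** Write $\mu=V^{-1/2}$. Differentiation gives
$$f'(V)=-\tfrac12\mu^3\,\Phi'(\mu/2-\varepsilon/\mu),\qquad\frac{d\ln|f'|}{d\ln\mu}=3-\frac{\mu^2}4+\frac{\varepsilon^2}{\mu^2}.$$
The last expression decreases in $\mu$ and is positive for $\mu\le2$. So there is $V_0<1/4$ such that $f$ is concave on $[0,V_0]$ and convex on $[V_0,\infty)$.

Let $\ell$ be the tangent to $f$ at $\sigma^2\ge1/4$. Then $f\ge\ell$ on $[V_0,\infty)$. By regularity,
$$\ell(0)\le\delta+\frac1{2\sigma\sqrt{2\pi}}<1=f(0).$$
Concavity now gives $f\ge\ell$ on $[0,V_0]$ as well. Hence
$$\ell(\mathbb E[V])\le\mathbb E[f(V)]\le\delta=\ell(\sigma^2).$$
Since $\ell$ is strictly decreasing, $\mathbb E[V]\ge\sigma^2$. This contradicts $\mathbb E[V]\le\sigma^2/(1+\eta)$. ∎
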